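# RANDOMIZATION OF PRESENCE–ABSENCE MATRICES: SHARP LIMITS TO THE BIAS OF SMALL *P* VALUES

Claude

*Autonomous unpublished manuscript*

*Abstract.* The sequential swap visits presence–absence matrices with given row and column totals in proportion to their numbers of checkerboard units. The trial swap of Miklós and Podani visits them equally often. We determine how much this correction can change the long-run estimate of a *P* value, for arbitrary totals and an arbitrary test statistic. Let $p$ be the correct *P* value and $\mu$ the mean number of checkerboard units. If $\mu^{-2}\ll p\ll\mu^{-1/2}$, the largest possible excess of the sequential-swap value over $p$ is asymptotic to $(p/\mu)^{1/3}$. If $\mu$ is left free, the largest excess is asymptotic to $\sqrt p/2$ as $p\to0$. For large $\mu$, we also find the worst error up to a constant factor at every level $p\ge2^{-\mu/2}$. It follows three different power laws, all attained by explicit families of totals.

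## INTRODUCTION

A common test of species co-occurrence compares an observed matrix with all matrices of 0's and 1's that share its row and column totals (Connor and Simberloff 1979). These are usually sampled by swapping checkerboard units, the $2\times2$ submatrices with 1's on one diagonal and 0's on the other (Stone and Roberts 1990). If only successful swaps are counted as steps, matrices rich in checkerboards are visited too often (Rao et al. 1996, Zaman and Simberloff 2002). Miklós and Podani (2004) removed this bias by counting every trial, and observed that the uncorrected method gives conservative tests for competition.

The size of the gain is a separate question. Lehsten and Harmand (2006) found the bias to have little effect in published data sets. For networks, Coolen et al. (2009) and Roberts and Coolen (2012) derived sufficient conditions for it to be negligible. Their conditions require the largest degrees to be moderate, so that the number of available swaps is nearly the same in *every* state. They also analyzed "nearly hard-core" and "split-flow" networks, in which one state is heavily oversampled (see also Milo et al. 2003). These results leave open what the worst case is, particularly for the small probabilities on which significance depends.

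In this paper we find the worst case as a function of the *P* value and the mean number of checkerboards. In the two limits described in the abstract, we also obtain the exact leading constant. The lower bounds come from two constructions. The upper bounds, proved in the appendices, place no condition on the size, fill or evenness of the matrix. Their main external ingredient is the three-row inequality of Fu et al. (2026), who used it to prove rapid mixing of the trial swap.

## SWAPPING WITH A CONSTANT NUMBER OF SUCCESSES

Let $\Omega$ be the set of presence–absence matrices with row totals $r_i$ and column totals $c_k$, and suppose that $N=|\Omega|\ge2$. The uniform distribution on $\Omega$ is denoted by $\pi$, and all expectations refer to it. Let $C(A)$ be the number of checkerboards in $A$, and put $\mu=\mathrm E\,C$. Swaps connect $\Omega$ (Ryser 1957), so $C\ge1$.

The sequential swap performs a uniformly chosen available swap at every step. Its long-run frequencies are $\sigma(A)=C(A)/(N\mu)$. A *P* value is the probability of an event $\Gamma\subseteq\Omega$, namely that a statistic is at least as extreme as observed. The error removed by the trial swap is therefore

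$$\sigma(\Gamma)-\pi(\Gamma)=\operatorname{Cov}(C,1_\Gamma)/\mu.\tag{1}$$

Consider first the row and column totals $(s,1,\dots,1)$, with $s$ 1's. The case $s=2$ is the five-matrix example of Miklós and Podani (2004), and the general case is the matrix counterpart of the split-flow network. One matrix has 0 in the top left corner and contains $s^2$ checkerboards. Each of the other $s^2$ matrices contains $2s-1$ (Table 1). The exceptional matrix thus has

$$\pi=\frac1{s^2+1},\qquad\sigma=\frac1{2s}.\tag{2}$$

TABLE 1. The two kinds of matrix with row and column totals $(3,1,1,1)$.

| One matrix, $C=9$ | Nine matrices, $C=5$ |
|:-:|:-:|
| 0 1 1 1 | 1 0 1 1 |
| 1 0 0 0 | 0 1 0 0 |
| 1 0 0 0 | 1 0 0 0 |
| 1 0 0 0 | 1 0 0 0 |

A heuristic calculation suggests what happens if a matrix contains $n$ such structures. Then $\mu$ is of order $ns$. With probability $p$ of order $n/s^2$, one structure takes its exceptional form and adds about $s^2$ checkerboards. By Eq. 1 the error is of order $1/s$, that is, of order $(p/\mu)^{1/3}$.

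To state the general results, let $\Delta(p,M)$ be the supremum of $\sigma(\Gamma)-\pi(\Gamma)$ over all totals with $M\le\mu<M+1$ and all events with $\pi(\Gamma)\le p$. We write $x\lesssim y$ if $x$ is at most an absolute constant times $y$, and $x\asymp y$ if $x\lesssim y\lesssim x$. Put

$$B(p,\mu)=\begin{cases}p\mu,&p\le\mu^{-2},\\(p/\mu)^{1/3},&\mu^{-2}\le p\le\mu^{-1/2},\\p^{1/2}\mu^{-1/4},&\mu^{-1/2}\le p\le1.\end{cases}$$

**Theorem 1.** *For all totals and every event with $\pi(\Gamma)\le p$, we have $|\sigma(\Gamma)-\pi(\Gamma)|\lesssim B(p,\mu)$. For all sufficiently large $M$ and all $2^{-M/2}\le p\le1$,*
$$\Delta(p,M)\asymp B(p,M).$$

**Theorem 2 (cube-root law).** *If $pM^2\to\infty$ and $p\sqrt M\to0$, then*
$$\Delta(p,M)=(1+o(1))\,(p/M)^{1/3}.$$

**Theorem 3 (square-root law).** *Uniformly over all totals, $\operatorname{Var}C\le(\frac14+o(1))\mu^2$ as $\mu\to\infty$. As $p\to0$, the supremum of $\sigma(\Gamma)$ over all totals and all events with $\pi(\Gamma)\le p$ equals*
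$$(\tfrac12+o(1))\sqrt p.$$

The upper bound in Theorem 1 is proved in Appendices A and B, and those in Theorems 2 and 3 in Appendix C. The lower bound in Theorem 3 is Eq. 2 with $s=\lceil p^{-1/2}\rceil$. The remaining lower bounds are proved next.

## EXTREME ROW AND COLUMN TOTALS

### *Construction 1: a perturbed nested matrix*

Let $s\ge14$ and $1\le n\le s$. Form classes numbered $0,1,\dots,2n+1$, the even classes consisting of rows and the odd classes of columns. The first and last classes have one member each, and the others have $s$ members. Put 1 in a cell if its row class precedes its column class, and 0 otherwise. We use the totals of this nested matrix, except that those of the first row and the last column are reduced by one.

The matrices with these totals can be described by flows, as was done for half-graphs by Erdős et al. (2021). Regard each cell as an arc between its row and its column, directed from the earlier class to the later. Changing a set of cells of the nested matrix gives the required totals exactly when their arcs form a unit flow from the first row to the last column. There are no directed cycles, so the members of $\Omega$ correspond to the directed paths between these two vertices.

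A path misses an even number $2z$ of classes, and there are $\binom{2n-z}{z}s^{2n-2z}$ paths with a given $z$. Put $\gamma=2n/s^2$ and $\Gamma=\{z\ge1\}$. The probability of the value $z$, divided by that of the value 0, is at most $\gamma^z/z!$. Hence

$$e^{-\gamma}(2n-1)/s^2\le\pi(\Gamma)\le\gamma,\qquad\mathrm E\,z^2\le(\gamma+\gamma^2)e^\gamma\le3\gamma.$$

Two matrices are one swap apart when their paths differ in exactly four arcs. This happens when an inner vertex is replaced by another, one arc is replaced by three, or three arcs are replaced by one.

The number of moves of the first kind lies between $(2n-2z)(s-1)$ and $2ns$, because a vertex off the path can replace at most one vertex on it. An arc that passes over $2g$ classes admits $g(g+1)s^2/2$ moves of the second kind. There are at most $2n$ moves of the third kind. Therefore

$$zs^2+(2n-2z)(s-1)\le C\le z^2s^2+2n(s+1).$$

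It follows that $\mu\le2n(s+4)$, and that $C-\mu\ge s^2-12s$ on $\Gamma$. In summary,

$$\mu\le2n(s+4),\qquad\pi(\Gamma)\le2n/s^2,\qquad\operatorname{Cov}(C,1_\Gamma)\ge(2n-1)(1-14/s).\tag{3}$$

### *Construction 2: a dense core*

Let $s\ge10n^3$. Take $n$ core rows and $n$ core columns with total $n+s$, together with $2ns$ rows and $2ns$ columns with total 1. Suppose that the $n\times n$ core contains $z$ zeros, of which $e_i$ lie in row $i$ and $f_k$ in column $k$. The number of ways to complete it is

$$\frac{(2ns)!^2}{(ns-z)!\,\prod_i(s+e_i)!\,\prod_k(s+f_k)!}.$$

Put $\gamma=n^3s/(s+1)^2\le1/10$. The probability of the value $z$, divided by that of the value 0, is again at most $\gamma^z/z!$, with equality for $z=1$.

All matrices with $z=0$ agree up to permutations, so they have a common number $C_0$ of checkerboards. Any zero in the core can be removed by a swap with a row and a column of total 1. By Lemma 1d (Appendix A), this changes $C$ by at most $(n+s-1)^2\le4s^2$. Hence $\mu\le C_0+4s^2\gamma e^\gamma\le C_0+s^2/2$.

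By Eq. A.3, a swap leading from $z=0$ to $z=1$ increases $C$ by
$$s(n+s-1)+(n-1)(s-n+1)\ge s^2.$$
Finally, the matrix has at most $4ns$ 1's, so $C\le8n^2s^2$. For $\Gamma=\{z=1\}$ we obtain

$$\mu\le8n^2s^2,\qquad\pi(\Gamma)\le n^3/s,\qquad\operatorname{Cov}(C,1_\Gamma)\ge\gamma e^{-\gamma}s^2/2\gtrsim n^3s.\tag{4}$$

### *Adjustment of the mean*

Append a $2\times2$ identity matrix at the lower right, with 1's above it and 0's to its left. This is a case of the composition of Tyshkevich (2000). The new totals force both off-diagonal blocks, since they fix the number of 1's in the upper block minus the number in the lower block at its largest possible value. The operation doubles $N$, adds one to $C$, and preserves $\pi(\Gamma)$ and $\operatorname{Cov}(C,1_\Gamma)$. By repeating it, we see that any example with $\mu\le M$ and $\pi(\Gamma)\le p$ gives

$$\Delta(p,M)\ge\operatorname{Cov}(C,1_\Gamma)/(M+1).$$

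Let $M$ be large. For $64M^{-2}\le p\le M^{-1/2}$, use Construction 1 with
$$s=\lceil(M/p)^{1/3}\rceil,\qquad n=\lfloor M/(2s+8)\rfloor.$$
Then $1\le n\le s$, and Eq. 3 gives $\Delta\gtrsim1/s$. Under the hypotheses of Theorem 2, both $n$ and $s$ tend to infinity, and Eq. 3 gives $\Delta\ge(1-o(1))/s$. This is the lower bound in that theorem.

For $60M^{-1/2}\le p\le1$, use Construction 2 with
$$n=\lfloor(p\sqrt M/60)^{1/4}\rfloor,\qquad s=\lfloor\sqrt M/(3n)\rfloor.$$
Then $n^3/s\le p/10$, and Eq. 4 gives $\Delta\gtrsim p^{1/2}M^{-1/4}$. The range between $M^{-1/2}$ and $60M^{-1/2}$ follows because $\Delta$ is nondecreasing in $p$.

For $2^{-M/2}\le p\le64M^{-2}$, start from the totals in Eq. 2 with $s=\lfloor M/5\rfloor$. At least $3M/5$ identity matrices are appended, so every resulting matrix has probability at most $2^{-3M/5}\le p$. Those derived from the exceptional matrix have total probability of order $M^{-2}$, and all have $C-\mu\gtrsim M^2$. Some subset of them has probability at most $p$ and of order $p$, which gives $\Delta\gtrsim pM$. This completes the lower bounds.

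## NUMERICAL RESULTS

Table 2 shows that the family in Eq. 2 approaches the square-root law quickly. With 11 species and 11 sites, a *P* value below 0.01 can already be reported as 0.05.

TABLE 2. *P* values of the exceptional matrix in the upper-tail checkerboard test, from Eq. 2.

| Matrix size | Trial swap, $p$ | Sequential swap | $\sqrt p/2$ |
|:-:|:-:|:-:|:-:|
| 3 × 3 | 0.2 | 0.25 | 0.224 |
| 11 × 11 | 0.0099 | 0.05 | 0.0498 |
| 33 × 33 | 0.00098 | 0.0156 | 0.0156 |
| 101 × 101 | 0.00010 | 0.005 | 0.0050 |

Miklós and Podani (2004) estimated $\mu\approx14\,060$ for the Vanuatu birds and $\mu\approx549\,626$ for the Sashegy vegetation. The corresponding values of $\mu^{-1/2}$ are about 0.008 and 0.001, so the upper end of the cube-root range falls among customary significance levels. These figures indicate scale only. Our theorems contain unevaluated constants and error terms, and do not certify a numerical bound for either data set.

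## CONCLUDING REMARKS

The possible benefit of the trial swap depends on $p\sqrt\mu$. When this quantity tends to infinity, the relative error of the sequential swap tends to zero for every statistic and all totals. For smaller *P* values the relative error can be arbitrarily large. Throughout the range of Theorem 2, totals just short of perfect nestedness are asymptotically the worst possible. When only the *P* value is prescribed, the direct enlargement of the five-matrix example is asymptotically the worst.

These statements concern long-run frequencies. Dependence on the starting matrix is a separate source of error. We have not determined the leading constants in the two outer ranges of Theorem 1.

## LITERATURE CITED

Caputo, P. 2008. On the spectral gap of the Kac walk and other binary collision processes. ALEA 4:205–222.

Connor, E. F., and D. Simberloff. 1979. The assembly of species communities: chance or competition? Ecology 60:1132–1140.

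Coolen, A. C. C., A. De Martino, and A. Annibale. 2009. Constrained Markovian dynamics of random graphs. Journal of Statistical Physics 136:1035–1067.

Efron, B., and C. Stein. 1981. The jackknife estimate of variance. Annals of Statistics 9:586–596.

Erdős, P. L., E. Győri, T. R. Mezei, I. Miklós, and D. Soltész. 2021. Half-graphs, other non-stable degree sequences, and the switch Markov chain. Electronic Journal of Combinatorics 28(3). arXiv:1909.02308.

Fu, W., Q. Qin, and G. Wang. 2026. Spectral gap for the binary fixed-margin swap chain. arXiv:2606.22636.

Helffer, B., and J. Sjöstrand. 1994. On the correlation for Kac-like models in the convex case. Journal of Statistical Physics 74:349–409.

Lehsten, V., and P. Harmand. 2006. Null models for species co-occurrence patterns: assessing bias and minimum iteration number for the sequential swap. Ecography 29:786–792.

Miklós, I., and J. Podani. 2004. Randomization of presence–absence matrices: comments and new algorithms. Ecology 85:86–92.

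Milo, R., N. Kashtan, S. Itzkovitz, M. E. J. Newman, and U. Alon. 2003. On the uniform generation of random graphs with prescribed degree sequences. arXiv:cond-mat/0312028.

Rao, A. R., R. Jana, and S. Bandyopadhyay. 1996. A Markov chain Monte Carlo method for generating random (0,1)-matrices with given marginals. Sankhyā A 58:225–242.

Roberts, E. S., and A. C. C. Coolen. 2012. Unbiased degree-preserving randomization of directed binary networks. Physical Review E 85:046103.

Ryser, H. J. 1957. Combinatorial properties of matrices of zeros and ones. Canadian Journal of Mathematics 9:371–377.

Stone, L., and A. Roberts. 1990. The checkerboard score and species distributions. Oecologia 85:74–79.

Tyshkevich, R. 2000. Decomposition of graphical sequences and unigraphs. Discrete Mathematics 220:201–238.

Zaman, A., and D. Simberloff. 2002. Random binary matrices in biogeographical ecology: instituting a good neighbor policy. Environmental and Ecological Statistics 9:405–421.

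## APPENDIX A

### *Elementary properties of checkerboards*

Let $a_{ij}$ be the number of columns with 1 in row $i$ and 0 in row $j$. Define $b_{kl}$ in the same way for columns $k,l$. Rows $i,j$ carry $a_{ij}a_{ji}$ checkerboards, and $a_{ij}-a_{ji}=r_i-r_j$. Using also the corresponding facts for columns, we get

$$a_{ij}\le|r_i-r_j|+\sqrt C,\qquad b_{kl}\le|c_k-c_l|+\sqrt C.\tag{A.1}$$

For a checkerboard in rows $i,j$ and columns $k,l$, let $u$ be the number of *further* columns in which its rows differ. Let $v$ be the number of further rows in which its columns differ. Swapping the checkerboard changes neither number, and

$$|r_i-r_j|\le u<a_{ij}a_{ji},\qquad|c_k-c_l|\le v<b_{kl}b_{lk}.\tag{A.2}$$

**Lemma 1.**

*(a) The sums $R=\sum_{i<j}\min(a_{ij},a_{ji})$ and $R'=\sum_{k<l}\min(b_{kl},b_{lk})$ are constant on $\Omega$.*

*(b) Every checkerboard has $u,v\le2\mu$.*

*(c) We have $C\le\mu^2$ on $\Omega$, and $N\le16^\mu$.*

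*(d) A swap changes $C$ by at most $uv$.*

*Proof.* (a) We have $2R=\sum_{i<j}(a_{ij}+a_{ji}-|r_i-r_j|)$. If there are $m$ rows, then $\sum_{i<j}(a_{ij}+a_{ji})=\sum_kc_k(m-c_k)$. Columns are treated alike.

(b) Call a column *mobile* if it varies over $\Omega$. Suppose that column $k$ lies in no checkerboard of $A$. Let $I$ be the set of rows in which it has a 1, and $K$ the set of columns with 1's throughout $I$. Then $A$ is 1 on $I\times K$ and 0 on $I^c\times K^c$. The difference between the numbers of 1's in these two rectangles is $\sum_{i\in I}r_i-\sum_{l\notin K}c_l$, so both rectangles are forced by the totals. Hence column $k$ is not mobile.

The number $n_0$ of mobile columns is therefore at most $2C(A)$ for every $A$, and $n_0\le2\mu$. If two rows carry a checkerboard, every column in which they differ is mobile. Thus $u\le2\mu$, and likewise $v\le2\mu$.

(c) Since $R,R'\le C$ everywhere, $R,R'\le\mu$. Sort the rows and columns by increasing totals. Then $R$ counts *inversions*, that is, pairs of cells in one column with a 1 above a 0. Similarly, $R'$ counts inversions within rows. A checkerboard contains one inversion of each kind and is determined by them, so $C\le RR'\le\mu^2$.

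A column with given total and $t$ inversions is determined by a partition of $t$, which leaves at most $2^t$ possibilities. The inversions can be distributed among the mobile columns in at most $2^{R+n_0}$ ways. Hence $N\le2^{2R+n_0}\le16^\mu$.

(d) We have $4C=\sum_{i<j}[(a_{ij}+a_{ji})^2-(r_i-r_j)^2]$. A swap in rows $i,j$ and columns $k,l$ affects only the terms that pair $i$ or $j$ with one of its $v$ further rows $h$. Before the swap, such a row agrees on $k,l$ with one of $i,j$. Let $d_h$ be its Hamming distance from that row outside $k,l$, and $d'_h$ its distance from the other row outside $k,l$. The full distances change from $d_h,\,d'_h+2$ to $d_h+2,\,d'_h$. The change in $C$ is therefore

$$\sum_h(d_h-d'_h).\tag{A.3}$$

Each term is at most $u$ in absolute value, by the triangle inequality. ∎

### *A variance inequality*

For a pair $\theta$ of rows, let $D_\theta$ be the identity minus conditional expectation given all other rows. This is an orthogonal projection on $L^2(\pi)$. We use the following result of Fu et al. (2026, Theorem 5.1 and the proof of Lemma 4.1), whose reduction to three rows follows Caputo (2008). *For all totals and every function $g$,*

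$$\langle D_\theta g,D_{\theta'}g\rangle\ge0\quad\text{if }\theta\cap\theta'=\emptyset,\qquad\sum_{|\theta\cap\theta'|=1}\langle D_\theta g,D_{\theta'}g\rangle\ge0.\tag{A.4}$$

From this we derive an analogue of the inequality of Efron and Stein (1981). The proof represents the variance through the inverse of a generator, a device familiar from Helffer and Sjöstrand (1994).

Let $F$ be a statistic defined for every submatrix, depending only on its row labels, column labels and entries. Let $\nabla_iF$ be $F$ minus its value after row $i$ is deleted, and define $\nabla^kF$ likewise for columns. These operators commute. Their products over sets of rows and columns are written $\nabla_I$ and $\nabla^K$.

**Lemma 2.** *With all statistics evaluated on the whole matrix,*
$$\operatorname{Var}F\le9\sum_{1\le|I|\le2}\ \sum_{1\le|K|\le2}\mathrm E\,(\nabla_I\nabla^KF)^2.$$

*Proof.* Put $H=\sum_\theta D_\theta$ and $H_i=\sum_{\theta\ni i}D_\theta$. Since swaps connect $\Omega$, the kernel of $H$ consists of the constants. So $F-\mathrm EF=Hg$ for some $g$. Expanding the squares and using Eq. A.4 gives

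$$\sum_\theta\|D_\theta g\|^2\le\|Hg\|^2,\qquad\sum_i\|H_ig\|^2\le2\|Hg\|^2.$$

The function $F-\nabla_iF-\nabla_jF+\nabla_i\nabla_jF$ does not involve rows $i,j$, so $D_{\{i,j\}}$ annihilates it. Therefore

$$\operatorname{Var}F=\langle F,Hg\rangle=\sum_i\langle\nabla_iF,H_ig\rangle-\sum_\theta\langle\nabla_\theta F,D_\theta g\rangle.$$

As $\|Hg\|^2=\operatorname{Var}F$, and $H_ig$ and $D_\theta g$ have mean zero, the Cauchy–Schwarz inequality gives
$$\operatorname{Var}F\le3\sum_{1\le|I|\le2}\operatorname{Var}(\nabla_IF).$$
Apply the column version of this inequality to each $\nabla_IF$. ∎

## APPENDIX B

### *Counting copies of the five-matrix example*

A *block* is a $3\times3$ submatrix whose own row and column totals are both permutations of $(2,1,1)$, or the complement of such a submatrix. The row and the column with the exceptional total are its *hubs*, and the others are its *leaves*.

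The totals of a block admit five fillings, which are equally likely given the rest of the matrix. In one, the *center*, the leaf rows agree and the leaf columns agree. The other four form the *rim*, and differ from one another by interchanges of leaves. The entry common to the two hubs distinguishes the center from the rim.

If a checkerboard is extended by one of its $v$ further rows and one of its $u$ further columns, the result is a block. Indeed, the two original columns contribute exactly one 1 to each of the three rows, and the added column is not constant. The added row and column are leaves. Thus *each checkerboard has $uv$ extensions to a block, and in each of them its swap joins the center to the rim*.

A *root* is a tuple $\xi=(i,j,l,q)$ with $A_{il}=A_{jq}=1$ and $A_{iq}=A_{jl}=0$. There are $2C$ roots. A *completion* of $\xi$ is a pair $(h,k)$ with $r_h\le r_i$ that produces the rim pattern

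$$\begin{array}{c|ccc}&k&l&q\\\hline j&1&0&1\\i&0&1&0\\h&1&0&0\end{array}\tag{B.1}$$

Put $\rho=(\mu\,\mathrm EC^2)^{1/2}$, so that $\mathrm EC^{3/2}\le\rho$.

**Lemma 3.** *There are random variables $Y_\xi\ge0$ with $\mathrm E\sum_{\text{roots}}Y_\xi\lesssim\rho$ such that, for every $t\ge0$, each root $\xi$ has at most $t+Y_\xi$ completions with $|c_k-c_l|\le t$.*

*Proof.* Fix $\xi$ and condition on columns $l,q$, assuming that they make $\xi$ a root. Let $\Lambda$ be the set of rows $h$ with $A_{hl}=A_{hq}=0$ and $r_h\le r_i$. For $k\ne l,q$, put

$$z_k=(1-A_{ik})\sum_{h\in\Lambda}A_{hk},\qquad Z=\sum_{k\ne k'}z_kz_{k'}.$$

The number of completions in question is at most the sum $W$ of the $z_k$ with $|c_k-c_l|\le t$. By Eq. A.1, each of these terms satisfies $z_k\le b_{kl}\le t+\sqrt C$. Hence $W^2\le(t+\sqrt C)W+Z$, and so $W\le t+Y_\xi$ with $Y_\xi=\sqrt C+\sqrt Z$.

Write $Z=\sum_{h,h'\in\Lambda}Z_{hh'}$ according to the rows that supply the two 1's. Then $Z_{hh}\le a_{hi}^2\le a_{hi}a_{ih}$.

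For $h\ne h'$, number the rows $h,h',i$ as $1,2,3$. Among the columns other than $l,q$, restricted to these three rows, let $x_\nu$ count those whose only 1 is in row $\nu$. Let $y_\nu$ count those whose only 0 is in row $\nu$. Then

$$Z_{hh'}=x_1x_2+x_1y_3+x_2y_3+y_3(y_3-1).$$

The inequalities $r_h,r_{h'}\le r_i$ say that $x_\nu+y_3\le x_3+y_\nu+1$ for $\nu=1,2$. If $x_\nu$ and $y_3$ are both positive, each is therefore at most $x_3+y_\nu$. In all cases,
$$x_\nu y_3\le\min(x_\nu,y_3)(x_3+y_\nu)\le x_3y_3+x_\nu y_\nu.$$
Also, either $2x_3\ge y_3-1$, or both $y_1$ and $y_2$ are at least $y_3/2$. Hence $y_3(y_3-1)\le2x_3y_3+4y_1y_2$. Together these give

$$Z_{hh'}\le x_1x_2+x_1y_1+x_2y_2+4x_3y_3+4y_1y_2.$$

The three products $x_\nu y_\nu$ have the same conditional expectation. Indeed, for a fixed ordered pair of columns, a swap gives a bijection between the matrices in which that pair contributes to one product and those in which it contributes to another. The conditional mean of $Z_{hh'}$ is thus at most four times that of
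$$(x_1+y_2)(x_2+y_1)=a_{hh'}a_{h'h}.$$

Summing over $h,h'$, we find that the conditional mean of $Z$ is at most eight times that of $C$. Hence $\mathrm E\sum_{\text{roots}}Z\le16\,\mathrm EC^2$. The Cauchy–Schwarz inequality gives $\mathrm E\sum_{\text{roots}}\sqrt Z\le\sqrt{32}\,\rho$. The terms $\sqrt C$ contribute at most $2\rho$. ∎

Let $Q_t$ count the blocks in which the hub column $k$ and some leaf column $l$ satisfy $|c_k-c_l|\le t$. If such a block has totals $(2,1,1)$, one of its five fillings is the pattern B.1 with this $l$ and with $r_h\le r_i$. The other blocks are handled by complementing the whole matrix. Lemma 3 therefore yields

$$\mathrm EQ_t\lesssim t\mu+\rho.\tag{B.2}$$

The same holds with rows and columns interchanged.

### *Decomposition of the checkerboard count*

Given $\tau>0$, call two rows, or two columns, *distant* if their totals differ by more than $\tau$, and *close* otherwise. A checkerboard is *remote* if both its rows and its columns are distant. Let $L$ be the number of remote checkerboards.

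**Lemma 4.** *We have $\mathrm EC^2\lesssim\mu^2$. For every $\tau\ge\sqrt\mu$ we can write $C=F+L-S$, where*
$$\operatorname{Var}F\lesssim\tau\mu,\qquad0\le S\le2C/\tau,\qquad\mathrm EL\lesssim\mu/\tau.$$

*Proof.* Let $\varphi(x,y)=xy-\min(x,y)$. Let $F_1$ be the sum of $\varphi(b_{kl},b_{lk})$ over close pairs of columns, and $F_2$ the corresponding sum for rows. Let $F_3$ count the checkerboards with close rows and close columns. Let $S$ be the part of $R+R'$ that comes from distant pairs. Then $0\le S\le2C/\tau$, and inclusion–exclusion gives $C=F+L-S$ with

$$F=F_1+F_2-F_3+R+R'.$$

By Lemma 1a and symmetry, it suffices to bound the variances of $F_1$ and $F_3$. We use Lemma 2. In a submatrix, closeness is still decided by the totals of the whole matrix.

*Deletion differences.* Mark a checkerboard if its columns are close and, in addition, its rows are close or $v\ge1$. Let $w(i,k)$ be the number of marked checkerboards containing cell $(i,k)$.

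Consider close columns $k,l$. If row $i$ has equal entries in them, its deletion does not affect their term $\varphi$. Otherwise, let $x$ rows (including $i$) have the same pattern on $k,l$ as row $i$, and let $y$ rows have the opposite pattern. Then

$$\nabla_i\varphi=y-1_{\{x\le y\}},\qquad\nabla_i\nabla_j\varphi=\begin{cases}1_{\{x\ne y\}}&\text{if $j$ has the opposite pattern},\\1_{\{x=y+1\}}&\text{if $j$ has the same pattern},\\0&\text{otherwise.}\end{cases}$$

These differences are nonnegative, and their sum for fixed $i$ is at most $3y$. They all vanish if $x=y=1$. In every other case, the $y$ checkerboards through $(i,k)$ in columns $k,l$ are marked.

It follows that the numbers $\nabla_I\nabla^KF_1$ in Lemma 2 are nonnegative, and that those with $i\in I$ and $k\in K$ sum to at most $6w(i,k)$. The same holds for $F_3$, whose differences count checkerboards through specified cells. Hence

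$$\operatorname{Var}F_1+\operatorname{Var}F_3\lesssim\mathrm E\sum_{i,k}w(i,k)^2.$$

*Overlapping checkerboards.* The last sum counts ordered pairs of marked checkerboards together with a common cell. There are three cases.

1. The two have the same columns, or the same pair of close rows. By Eq. A.1, these contribute $O((\tau+\sqrt C)C)$.

2. They have the same pair of distant rows and different pairs of columns. The first then has $v\ge1$. Extending it by one of its further rows and by the other column of the second gives a block counted by $Q_\tau$.

3. They share only one cell. Up to permutations and complementation, they span
$$\begin{pmatrix}1&0&0\\0&1&*\\0&*&1\end{pmatrix}.$$
If either starred entry is 1, this is a block counted by $Q_{2\tau}$. Otherwise the three 1's form a triangle in the graph that joins the two 1's of each checkerboard. This graph has $C$ edges and hence $O(C^{3/2})$ triangles. The same bound holds for the graph on the 0's.

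Each block or triangle is obtained a bounded number of times. By Eq. B.2, $\operatorname{Var}F\lesssim\tau\mu+\rho$.

*The remaining estimates.* For $\tau=2\mu$, Lemma 1b and Eq. A.2 give $L=S=0$. Thus $\mathrm EC^2\lesssim\mu^2+(\mu\,\mathrm EC^2)^{1/2}$, which implies

$$\mathrm EC^2\lesssim\mu^2,\qquad\rho\lesssim\mu^{3/2}.$$

This also proves the stated bound on $\operatorname{Var}F$ for $\tau\ge\sqrt\mu$.

A checkerboard with $v\le t$ has $uv$ extensions counted by $Q_t$, and a block contains at most four checkerboards. Using also the transposed statement, we get for every $y>0$

$$\mathrm E\,\#\{\text{checkerboards}:\min(u,v)\le t,\ uv\ge y\}\lesssim(t\mu+\mu^{3/2})/y.\tag{B.3}$$

Summing over the ranges $2^\nu t<\min(u,v)\le2^{\nu+1}t$ for $\nu\ge0$ gives

$$\mathrm E\,\#\{\text{checkerboards}:\min(u,v)>t\}\lesssim\mu/t\qquad(t\ge\sqrt\mu).\tag{B.4}$$

Remote checkerboards have $u,v>\tau$, so $\mathrm EL\lesssim\mu/\tau$. ∎

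### *The upper bound in Theorem 1*

If $\pi(\Gamma)\le p$ and $\tau\ge\sqrt\mu$, Lemma 4 gives

$$|\operatorname{Cov}(C,1_\Gamma)|\le\sqrt{p\operatorname{Var}F}+\mathrm EL+\mathrm ES\lesssim\sqrt{p\tau\mu}+\mu/\tau.$$

Take $\tau=\sqrt\mu$ if $p\ge\mu^{-1/2}$, and $\tau=(\mu/p)^{1/3}$ otherwise. By Eq. 1, these choices give the third and second expressions for $B$. The first follows from $|C-\mu|\le\mu^2$ (Lemma 1c). ∎

## APPENDIX C

### *The structure of remote swaps*

Throughout this appendix we consider an arbitrary sequence of totals and thresholds with $\mu\to\infty$ and $\tau/\sqrt\mu\to\infty$. Call a matrix *typical* if $C\le\mu+\mu^{7/8}$. Lemma 4 with threshold $\sqrt\mu$ gives $\mathrm E|C-\mu|\lesssim\mu^{3/4}$. By Markov's inequality,

$$\mathrm E\,[C\,1_{\text{not typical}}]\lesssim\mu^{7/8}.\tag{C.1}$$

An *edge* is a pair of matrices related by swapping a remote checkerboard. There are $N\,\mathrm EL/2=O(N\mu/\tau)$ edges.

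**Lemma 5.** *One can discard $o(N\mu/\tau)$ edges so that every retained edge has exactly one typical end and, at each typical matrix, no pair of rows or pair of columns is used by more than two retained edges.*

*Proof.* Fix $\lambda\ge1$. First discard the edges with $\max(u,v)>\lambda^2\tau$. Their number is $O(N\mu/(\lambda\tau))$: use Eq. B.4 when $\min(u,v)>\lambda\tau$, and Eq. B.3 with $y=\lambda^2\tau^2$ otherwise.

A *quintet* consists of the position of a block and the five members of $\Omega$ obtained by refilling it. Each edge extends to $uv>\tau^2$ quintets. For a quintet, let $\alpha$ be the number of columns outside the block in which the leaf rows differ. Let $\alpha'$ be the number of rows outside the block in which the leaf columns differ. If $\alpha=\alpha'=0$, the four rim matrices agree up to permutations and have the same $C$. Call the quintet *good* if $\alpha=\alpha'=0$ and its rim matrices are typical, and *bad* otherwise.

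We claim that only $o(N\mu\tau)$ bad quintets extend the remaining edges. By complementation and transposition, it suffices to count those with block totals $(2,1,1)$ and $\alpha'\ge\alpha$. For each, choose an edge that it extends. Then choose a rim matrix showing the pattern B.1, with $r_h\le r_i$ and with $l$ the leaf column used by that edge. This gives a matrix, a root $\xi$ and a completion with $|c_k-c_l|\le\lambda^2\tau$, and these determine the quintet.

If $\alpha'=0$, the chosen matrix is not typical. By Lemma 3 and Eq. C.1, the number of such quintets is $O(N(\lambda^2\tau\mu^{7/8}+\mu^{3/2}))$.

Suppose that $\alpha'\ge1$, and let $u_\xi,v_\xi$ be the two parameters of the checkerboard $\xi$. The pattern B.1 shows that $v_\xi=\alpha'$, and that $u_\xi$ is one more than the distance between rows $i,j$ outside the block. The edge uses row $j$ and one of $i,h$, so $\tau<u\le u_\xi+\alpha\le u_\xi+v_\xi$. Hence

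$$\min(u_\xi,v_\xi)\ge1,\qquad\max(u_\xi,v_\xi)>\tau/2.$$

Apply Eq. B.3 to the ranges $t\le\min(u_\xi,v_\xi)<2t$, where $t$ runs over the powers of two from 1 to $2\mu$. The expected number of such roots is at most a constant times

$$\sum_t\frac{t\mu+\mu^{3/2}}{t\tau}\lesssim\frac{\mu^{3/2}}{\tau}.$$

By Lemma 3, they account for $O(N\lambda^2\mu^{3/2})$ quintets. Since $\tau/\sqrt\mu\to\infty$, the claim follows.

Now discard every edge for which more than half of its $uv$ quintets are bad. A quintet contains at most ten edges, so this removes $o(N\mu/\tau)$ edges. If $\lambda$ tends to infinity sufficiently slowly, the total number discarded is $o(N\mu/\tau)$.

Consider a retained edge in rows $i,j$ and columns $k,l$. One of its ends, $X$, is the center of more than $\tau^2/4$ good quintets. In each of these, the added row and column form a checkerboard of $X$ with the hubs, and these checkerboards are distinct. So $C(X)>\tau^2/4>2\mu$, and $X$ is not typical. Consequently $X$ is the center of all good quintets extending the edge, and the other end $A$ is typical.

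More than $\tau/2$ different added rows occur in these good quintets. In $X$, each is identical to row $i$ or to row $j$. Hence for one of the two rows, say $i$, more than $\tau/4$ rows of $A$ equal the vector obtained from row $i$ of $A$ by interchanging entries $k$ and $l$. Assign the edge to this row.

If three retained edges at $A$ used rows $i,j$, two would be assigned to the same row. Their pairs of columns differ, so they give two different vectors with the same total, each occurring more than $\tau/4$ times as a row of $A$. Two different rows with the same total carry a checkerboard. Thus $C(A)>\tau^2/16>2\mu$, a contradiction. Columns are treated alike. ∎

Let $U$ and $V$ count the checkerboards with distant rows and with distant columns, respectively. Then $U+V\le C+L$. A typical matrix has at most $2\mu/\tau$ distant pairs of rows that carry a checkerboard, and at most as many such pairs of columns. By Lemma 1d, the end $X$ of a retained edge that is not typical satisfies

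$$C(X)\le2\mu+uv=(1+o(1))\,uv.\tag{C.2}$$

### *The upper bound in Theorem 2*

Fix $\varepsilon>0$, and put $\tau=\varepsilon(\mu/p)^{1/3}$ and $\kappa=p^{1/3}\mu^{2/3}$. The hypotheses give $\mu\to\infty$, $p\to0$ and $\tau/\sqrt\mu\to\infty$. Also $\mu/\tau=\kappa/\varepsilon$. For $\pi(\Gamma)\le p$, Lemma 4 gives

$$\operatorname{Cov}(C,1_\Gamma)\le\sqrt{p\operatorname{Var}F}+p\,\mathrm ES+\mathrm E[L1_\Gamma]\le(O(\sqrt\varepsilon)+o(1))\kappa+\mathrm E[L1_\Gamma].$$

The number $N\,\mathrm E[L1_\Gamma]$ counts the ends of edges that lie in $\Gamma$. Discarded edges contribute $o(N\kappa)$. By Lemma 5, typical ends of retained edges contribute at most $Np\cdot4\mu/\tau=o(N\kappa)$.

For a matrix $X$ that is not typical, let $d(X)\le C(X)$ be its number of retained edges. By Eq. C.2,

$$\sum_Xd(X)^{3/2}\le(1+o(1))\sum_{\text{retained}}\sqrt{uv}\le(1+o(1))\sum_{\text{retained}}\frac{u+v}2.$$

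Group the last sum by the typical end $A$. By Lemma 5 and Eq. A.2, the values of $u$ at $A$ sum to at most $2U(A)$, and those of $v$ to at most $2V(A)$. Therefore

$$\sum_Xd(X)^{3/2}\le(1+o(1))\,N(\mu+\mathrm EL)=(1+o(1))\,N\mu.$$

Hölder's inequality now bounds the remaining contribution:

$$\sum_{X\in\Gamma}d(X)\le(Np)^{1/3}\Big(\sum_Xd(X)^{3/2}\Big)^{2/3}\le(1+o(1))\,N\kappa.$$

Thus $\operatorname{Cov}(C,1_\Gamma)\le(1+O(\sqrt\varepsilon)+o(1))\kappa$. Divide by $\mu$ and let $\varepsilon\to0$. ∎

### *The upper bounds in Theorem 3*

Fix $\varepsilon>0$ and put $\tau=\varepsilon\mu$. By Lemma 4,

$$\sqrt{\operatorname{Var}C}\le O(\sqrt\varepsilon\,\mu)+O(1/\varepsilon)+\sqrt{\mathrm EL^2}.\tag{C.3}$$

Since $L(A)$ is the number of edges at $A$,

$$N\,\mathrm EL^2=\sum_{\text{edges }\{A,X\}}(L(A)+L(X))\le\sum_{\text{edges }\{A,X\}}(C(A)+C(X)).$$

There are $o(N)$ discarded edges, and by Lemma 1c they contribute $o(N\mu^2)$. There are $O(N/\varepsilon)$ retained edges, and by Eq. C.2 each contributes at most $4\mu+uv$. The terms $4\mu$ sum to $o(N\mu^2)$.

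An edge at a typical matrix $A$ is determined by its pair of rows and its pair of columns. Hence $L(A)\le(2/\varepsilon)^2$ and, by Eq. A.2,

$$\sum_{\text{edges at }A}uv\le U(A)V(A)\le\frac{(C(A)+L(A))^2}4\le(\tfrac14+o(1))\mu^2.$$

Therefore $\mathrm EL^2\le(\frac14+o(1))\mu^2$. Letting $\varepsilon\to0$ in Eq. C.3 proves the variance bound. It is uniform because the sequence of totals was arbitrary.

Finally, a nonempty event with $\pi(\Gamma)\le p$ forces $N\ge1/p$. By Lemma 1c, $\mu\ge\log_{16}(1/p)$, which tends to infinity as $p\to0$. Equation 1 then gives

$$\sigma(\Gamma)\le p+\frac{\sqrt{p\operatorname{Var}C}}{\mu}\le(\tfrac12+o(1))\sqrt p.\qquad∎$$
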